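# WHEN NAIVE MEAN FIELD LEAVES THE LEADING EIGENVECTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linearized at the origin, the damped naive mean-field iteration on a Wigner matrix is a power method. We ask how far above its instability the nonlinear iteration still ends on the leading eigenvector. At gain $(1+\epsilon)/2$ in dimension $n$, with $\epsilon$ polynomially small, it does so if and only if $n\epsilon^6\to0$. In the window $\epsilon\sim\tau n^{-1/6}$, the set of all stable fixed points, normalized and written in the eigenbasis, converges in law. The limit is the set of local maxima of an infinite-dimensional landscape, the sum of a quadratic form with Airy coefficients and an independent Gaussian quartic form. Beyond the window, every stable fixed point extends over order $n\epsilon^6$ modes, and the fraction of its energy at depth greater than $s\gg\epsilon^4$ below the spectral edge is asymptotically $16\epsilon^2/(3\pi\sqrt s)$.

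## 1 INTRODUCTION

Naive mean-field inference for an Ising model with couplings $W$ runs

$$v_{t+1}=(1-\alpha)v_t+\alpha\tanh(\lambda Wv_t).\tag{1}$$

Anonymous (2027) studies this map, with a spike added to $W$, through the energy of the iterate in the noise eigenbasis. That paper splits an update into a modal gain, affine in the eigenvalue, and a nonlinear remainder, and proves limit laws for the first two updates. The two parts compete. The gain alone would move all the energy to the leading eigenvector, while the remainder feeds every other mode.

**The question.** Which part has won once the iteration has converged? An outlier is protected by a spectral gap, so we ask the question where there is no gap: for the noise matrix itself, or for a spike below the spectral threshold. We take $\lambda=(1+\epsilon)/2$, just above the gain at which the origin becomes unstable. About $n\epsilon^{3/2}$ modes then grow, but the number that survive turns out to be far smaller.

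Table 1: The stable fixed points in each regime. Every entry concerns all of them simultaneously.

| Regime | Description | Result |
|---|---|---|
| $n\epsilon^6\to0$ | one pair, aligned with the leading eigenvector | Thm. 1 |
| $n\epsilon^6\to\tau^6>0$ | local maxima of the Airy–quartic landscape | Thm. 1 |
| $n\epsilon^6\to\infty$ | extend over order $n\epsilon^6$ modes | Thm. 2(a) |
| $n\epsilon^6\ge\log n$ | one explicit spectral tail | Thm. 2(b) |

**Contributions.**

1. **A scaling limit (Section 3).** We construct the limiting set of local maxima and prove that the stable fixed points converge to it, in number and in position.
2. **A sharp threshold and a spectral law (Section 4).** The leading eigenvector is lost exactly at $\epsilon\asymp n^{-1/6}$. Beyond that scale we identify where the escaped energy goes.

**Related work.** *Finite time*: Anonymous (2027), Jones & Pesenti (2025) and Dandi et al. (2026) describe uncorrected nonlinear iterations over a bounded number of steps, which does not resolve individual edge modes. *Physics predictions*: Sompolinsky (1981) and Mézard & Parisi (1984) computed modal magnetizations of the Sherrington–Kirkpatrick model, and Sompolinsky predicted that no mode condenses. Bray et al. (1986) studied the naive equations. Yamamura et al. (2023) observed that a soft-spin landscape first bifurcates along the extreme eigenvector, and analyzed larger gains by replica and cavity methods.

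*Counting*: Bray & Moore (1980) and, rigorously, Fan et al. (2021) count TAP solutions at exponential order; Appendix A uses their change of variables. Fyodorov (2015) computed mean numbers of minima of Gaussian spherical landscapes in an edge scaling regime. *Airy limits*: the closest rigorous results concern the spherical model in an external field of size $n^{-1/6}$ (Landon & Sosoe, 2020; see also Baik et al., 2021) and the critical overlap distribution (Du & Huang, 2026). Those problems reduce to a quadratic energy and a scalar saddle point. Here the perturbation is nonlinear and is generated by the iterate itself.

## 2 SETUP

Let $W=U\operatorname{diag}(\mu_1>\dots>\mu_n)U^\top$ be GOE with off-diagonal variance $1/n$, where $U$ is Haar and independent of the eigenvalues. Fix $\alpha\in(0,1)$ and a small $\delta>0$. Throughout,

$$\lambda=(1+\epsilon)/2,\qquad n^{-1/2}\le\epsilon\le n^{-\delta}.$$

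The fixed points of (1) are the critical points of

$$\mathcal L(v)=\tfrac\lambda2v^\top Wv-\sum_iI(v_i),\qquad I(x)=\int_0^x\operatorname{artanh}=\tfrac{x^2}2+\tfrac{x^4}{12}+\cdots.$$

A fixed point is *stable* if $\nabla^2\mathcal L\preceq0$ there. Our object is

$$\mathcal S_n=\{U^\top v/|v|:\ v\ne0\text{ is a stable fixed point}\}\subset\ell^2.$$

For $c\in\mathcal S_n$, the measure $\sum_kc_k^2\delta_{\mu_k}$ is the normalized unsigned spectral measure of Anonymous (2027), with no signal direction to remove. The distance between two finite sets is the smallest maximal displacement of a bijection between them, capped at 1, and is 1 if their sizes differ.

**Lemma 1 (The iteration ends in $\mathcal S_n$).** *With probability tending to one, (1) converges from Lebesgue-almost every seed to a nonzero stable fixed point.*

*Proof.* Every orbit enters a compact subset of $(-1,1)^n$. Put $u=\tanh(\lambda Wv_t)$. Since $I''\ge1$,

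$$\mathcal L(v_{t+1})-\mathcal L(v_t)\ge\alpha\{1-\tfrac\alpha2(1+\lambda\|W\|)\}|u-v_t|^2,$$

and $\lambda\|W\|\to1$. The map $W\mapsto Wv$ is onto for $v\neq0$, so by Sard's theorem the fixed points are almost surely nondegenerate and finite in number. Hence every orbit converges.

At an unstable fixed point the update has an eigenvalue above 1, so the orbits that stay nearby lie on a Lipschitz graph of positive codimension. Preimages of null sets are null, because the Jacobian determinant of the update is analytic and not identically zero. Finally, the origin is unstable when $\lambda\mu_1>1$. □

**Edge facts.** We use the following standard properties of the GOE (see Bourgade et al., 2022, for the local law).

- The variables $n^{2/3}(\mu_k-2)$ converge jointly to the Airy$_1$ points $\mathfrak a_1>\mathfrak a_2>\cdots$.
- $\mathbb E\#\{k:\mu_k\ge2-x\}\le C(1+nx^{3/2})$ for $x\ge0$, and $2-\mu_k\asymp(k/n)^{2/3}$ in probability for $1\ll k\ll n$.
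- For $n^{-2/3}\ll s\ll1$,

$$\tfrac1n\operatorname{tr}(2+s-W)^{-1}=1-(1+o_P(1))\sqrt s,\qquad\tfrac1n\operatorname{tr}(2+s-W)^{-2}=\frac{1+o_P(1)}{2\sqrt s}.\tag{2}$$

## 3 THE CRITICAL WINDOW

Let $g_{ijkl}$ be independent standard Gaussians, independent of $\mathfrak a$. Let $\mathcal S_{\tau,K}$ be the set of local maxima on the unit sphere of $\mathbb R^K$ of

$$\sum_{k\le K}\mathfrak a_kc_k^2+\sqrt{8/3}\;\tau\sum_{i,j,k,l\le K}g_{ijkl}\,c_ic_jc_kc_l.\tag{3}$$

**Theorem 1 (Scaling limit of the stable fixed points).** *Let $\tau\in[0,\infty)$.*

*(a) As $K\to\infty$, $\mathcal S_{\tau,K}$ converges in probability to a finite nonempty subset $\mathcal S_\tau$ of the unit sphere of $\ell^2$. We have $\mathcal S_0=\{\pm e_1\}$. For $\tau>0$, almost surely no point of $\mathcal S_\tau$ has finite support.*

*(b) If $n^{1/6}\epsilon\to\tau$, then $\mathcal S_n$ converges in law to $\mathcal S_\tau$. In particular, the number of stable fixed points converges in law.*

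*Proof sketch.* On the top $K$ modes the eigenvalues spread over $(K/n)^{2/3}$, while the direction-dependent part of the quartic term has size $\epsilon\sqrt{K/n}$. These balance at $K=n\epsilon^6$. Deeper modes cannot simply be dropped: at second order, mode $k$ adds about $k^{-2/3}$ to (3), and the sum diverges.

We maximize over the deep modes one band at a time. By rotation invariance the divergent part does not depend on the direction, so it can be subtracted. A Dvoretzky-type lemma shows that the rest shrinks at each step. A Kac–Rice bound shows that all stable fixed points are delocalized, which justifies expanding $I$. Appendices A–D give the full proof. □

## 4 BEYOND THE WINDOW

**Theorem 2 (Where the energy goes).** *Suppose $\liminf n\epsilon^6>0$.*

*(a) For every $\eta>0$ and every sufficiently large $L$ there is $\eta'>0$ such that, for large $n$, with probability at least $1-\eta$,*

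$$\eta'\le\sum_{k>Ln\epsilon^6}c_k^2\le\eta\qquad\text{for all }c\in\mathcal S_n.$$

*(b) If $n\epsilon^6\ge\log n$ and $\epsilon^4\ll s\ll1$, then uniformly over $c\in\mathcal S_n$,*

$$\sum_{k:\,\mu_k<2-s}c_k^2=\Big(\frac{16}{3\pi}+o_P(1)\Big)\frac{\epsilon^2}{\sqrt s}.$$

*Proof sketch.* Up to a factor $n^Ce^{Cn\epsilon^6}$, the cavity fields of a stable fixed point are distributed as independent Gaussians. This determines the mean and variance of its spectral measure, and a Schur complement gives (b) (Appendix A). For $n\epsilon^6\le\log n$, part (a) comes from the band-by-band reduction (Appendix D). □

**Corollary 1 (Sharp threshold).** *Start (1) from any seed with a density, independent of $W$. The absolute cosine between $\lim_tv_t$ and the leading eigenvector tends to 1 in probability if and only if $n\epsilon^6\to0$.*

*Proof.* Combine Lemma 1 with Theorem 1 at $\tau=0$ and, along subsequences, with Theorem 2(a). □

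**Corollary 2 (Subcritical spikes).** *For fixed $0\le\beta<1$ and $x_*$ uniform on $\{\pm1\}^n$, these results hold for $A=(\beta/n)x_*x_*^\top+W$, in the eigenbasis of $A$.*

*Proof.* Let $Z$ be the likelihood ratio of $A$ against the GOE. Its conditional mean $Z_s$ given the eigenvalues is the likelihood ratio of a spherical spike. Both have second moment tending to $(1-\beta^2)^{-1/2}$. Hence events of small probability remain so, and $\mathbb E(Z-Z_s)^2\to0$. Under $Z_s$, the eigenvectors are Haar and independent of the eigenvalues, which have the same Airy limit (Bloemendal & Virág, 2013). The proof of Theorem 1(b) uses nothing else. □

## 5 DISCUSSION

The iteration ends on the leading eigenvector even when almost $n^{3/4}$ modes are unstable. It stops doing so when the quartic fluctuations of the top eigenvectors become comparable to their eigenvalue gaps. We do not determine which point of $\mathcal S_\tau$ a seed selects, or the law of $|\mathcal S_\tau|$. Beyond the window we prove that the cosine stays away from one, not that it vanishes. Gains at a fixed distance from $1/2$ and spikes with $\beta\ge1$ are outside our results.

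## REFERENCES

Anonymous. Spectral dynamics beyond the leading eigenvector. Under review, 2027.

J. Baik, E. Collins-Woodfin, P. Le Doussal, H. Wu. Spherical spin glass model with external field. *J. Stat. Phys.*, 2021.

A. Bloemendal, B. Virág. Limits of spiked random matrices I. *Probab. Theory Relat. Fields*, 2013.

P. Bourgade, K. Mody, M. Pain. Optimal local law and central limit theorem for β-ensembles. *Commun. Math. Phys.*, 2022.

A. J. Bray, M. A. Moore. Metastable states in spin glasses. *J. Phys. C*, 1980.

A. J. Bray, H. Sompolinsky, C. Yu. On the 'naive' mean-field equations for spin glasses. *J. Phys. C*, 1986.

Y. Dandi, D. Gamarnik, F. Pernice, L. Zdeborová. Rigorous asymptotics for first-order algorithms through the dynamical cavity method. *COLT*, 2026.

P. Desrosiers. Duality in random matrix ensembles for all β. *Nucl. Phys. B*, 2009.

H. Du, B. Huang. Overlap distribution of the critical Sherrington–Kirkpatrick model. arXiv:2608.08752, 2026.

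Z. Fan, S. Mei, A. Montanari. TAP free energy, spin glasses and variational inference. *Ann. Probab.*, 2021.

Y. V. Fyodorov. High-dimensional random fields and random matrix theory. *Markov Process. Relat. Fields*, 2015.

C. Jones, L. Pesenti. Fourier analysis of iterative algorithms. *ICALP*, 2025.

B. Landon, P. Sosoe. Fluctuations of the 2-spin SSK model with magnetic field. arXiv:2009.12514, 2020.

J. O. Lee, K. Schnelli. Edge universality for deformed Wigner matrices. *Rev. Math. Phys.*, 2015.

M. Mézard, G. Parisi. Self-averaging correlation functions in the mean field theory of spin glasses. *J. Physique Lett.*, 1984.

H. Osada, H. Tanemura. Infinite-dimensional stochastic differential equations arising from Airy random point fields. arXiv:1408.0632, 2014.

H. Sompolinsky. Staggered-magnetization approach to spin-glasses. *Phys. Rev. B*, 1981.

A. Yamamura, H. Mabuchi, S. Ganguli. Geometric landscape annealing as an optimization principle underlying the coherent Ising machine. arXiv:2309.08119, 2023.

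**Conventions.** Constants $C$ do not depend on any dimension and may change from line to line. "W.h.p." means with probability tending to one as $n\to\infty$.

## A COUNTING STABLE FIXED POINTS

For $v\ne0$ put

$$h=\operatorname{artanh}v,\quad\hat v=\frac v{|v|},\quad q(v)=\frac{|v|^2}n,\quad b(v)=\frac{h^\top v}{2|v|^2},\quad D=\operatorname{diag}\frac1{1-v_i^2},\quad M=D-\lambda W.$$

A prime on a matrix denotes its compression to $v^\perp$. The event $\mathcal E=\{|\mu_1-2|+|\mu_n+2|\le n^{-3/5}\}$ holds w.h.p. On it, every stable fixed point satisfies

$$1+q/3\le2b=\lambda\hat v^\top W\hat v\le1+2\epsilon,\qquad|h|\le2|v|,\qquad q\ge n^{-2}.\tag{4}$$

The last bound holds because $\max_iD_{ii}\ge\lambda\mu_1$.

For $(q,b)\in[n^{-2},6\epsilon]\times[\frac12,\frac12+\epsilon]$, let $f$ be the inverse of $v\mapsto\operatorname{artanh}v-bv$, and put $\kappa=1/(1-b)$. Then $0<f'\le\kappa$ and

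$$f(x)=\kappa x-\kappa^4x^3/3+O(|x|^5),\qquad f'(x)=\kappa-\kappa^4x^2+O(x^4).\tag{5}$$

Under $\mathbb P_{q,b}$, let $v_i=f(x_i)$ with $x_i=\lambda\sqrt q\,\xi_i$ and $\xi_i$ independent standard Gaussians, and let $W'$ be a fresh GOE block on $v^\perp$. Let $\mathcal C$ be the event that $|q(v)-q|+|b(v)-b|\le n^{-10}$ and $M'\succeq0$.

**Proposition 1 (Gaussian comparison).** *For every measurable set $\mathcal A$ of pairs $(v,W')$,*

$$\mathbb P(\mathcal E,\text{ some stable }v\text{ has }(v,W')\in\mathcal A)\le n^Ce^{Cn\epsilon^6}\sup_{q,b}\mathbb P_{q,b}(\mathcal A\cap\mathcal C)^{1/4}.$$

*Proof.* We bound the expected number of such $v$ by the Kac–Rice integral over (4). The vector $\lambda Wv$ has covariance $\lambda^2(q\,\mathrm{Id}+vv^\top/n)$, so its density at $h$ is

$$2^{-1/2}(2\pi\lambda^2q)^{-n/2}\exp\Big\{-\frac{|h-bv|^2}{2\lambda^2q}-\frac{nb^2}{2\lambda^2}\Big\}.\tag{6}$$

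The block $W'$ is independent of $Wv$. Define

$$Y(a)=\tfrac{\lambda^2}n\operatorname{tr}(D-a)^{-1}-a,\qquad\Phi(a)=\log\det(D-a)+\tfrac{na^2}{2\lambda^2},\qquad X=Y'(b).$$

Then $\Phi'=-nY/\lambda^2$ and $Y''\asymp1$ on $[\frac14,\frac34]$. The minimum $Y_*$ of $Y$ over $a<1$ is attained at some $a_*=\frac12+O(\epsilon)$.

*Step 1: the determinant.* The GOE duality with a source (Desrosiers, 2009) states that

$$\mathbb E(\det M')^2=\mathbb E\prod_j\{(D'_j+i\zeta_0)^2+\zeta_1^2+\dots+\zeta_5^2\},$$

where $D'_j$ are the eigenvalues of $D'$ and the six $\zeta$'s are independent $\mathcal N(0,\lambda^2/2n)$. Shift $\zeta_0$ by $ia$. The $j$th factor then has modulus at most $(D'_j-a)^2\exp\{|\zeta|^2/(D'_j-a)^2\}$. If $Y'(a)<0$, interlacing gives

$$\mathbb E(\det M')^2\le\det(D'-a)^2\,e^{na^2/\lambda^2}\,|Y'(a)|^{-3}.$$

We have $\det M=\det M'/(\hat v^\top M^{-1}\hat v)$, and likewise for $D-a$. On $\mathcal E$, $0\prec M\preceq D+2\preceq C(D-a)$, so

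$$\det M\le C\det(D-a)\,\frac{\det M'}{\det(D'-a)}.$$

Take $a=\min(b,a_*-1/n)$. The right side has $L^2$ norm at most $n^Ce^{\Phi(a)}$. Since $b-a\le C(X_++1/n)$,

$$\Phi(a)\le\Phi(b)+C\{1+nX_+(Y_*)_++nX_+^3\}.\tag{7}$$

*Step 2: the cost of stability.* We use a special case of Lee & Schnelli (2015, Theorem 2.8). Let $E_N$ be deterministic and diagonal, with entries in $[0,\frac15]$ and polynomially small normalized trace, and let $W_N$ be GOE. Then the top eigenvalue of $W_N-E_N$ is within $O_P(N^{-2/3})$ of $\min_{a<0}\{N^{-1}\operatorname{tr}(E_N-a)^{-1}-a\}$. Taking worst-case sequences makes this uniform in $E_N$.

Let $r=\#\{i:|v_i|>\frac14\}=o(n)$. Compress $M'$ further by removing these $r$ coordinates. By interlacing, this changes $Y_*$ by $O((r+1)/n)$. The top eigenvalue of the compression of $-M'$ is a convex function of Gaussians. By Ehrhard's inequality, its distribution function composed with the Gaussian quantile function is concave. Tightness at scale $n^{-2/3}$ therefore gives

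$$\mathbb P(M'\succeq0)\le\exp\{-n^{4/3}(Y_*-Cr/n-Cn^{-2/3})_+^2/C\}.\tag{8}$$

The fourth root of (8) absorbs the middle term of (7), leaving at most

$$C(r+n^{1/3}X_++n^{2/3}X_+^2)\le C(1+r+nX_+^3).$$

By Hölder's inequality, the conditional expectation in the Kac–Rice formula is at most

$$n^Ce^{\Phi(b)+C(r+nX_+^3)}\,\mathbb P_{W'}(\mathcal A,\ M'\succeq0)^{1/4}.$$

*Step 3: integration.* Rounding $(q(v),b(v))$ to a grid of mesh $n^{-10}/2$ changes (6) and $e^{\Phi(b)}$ by bounded factors. At fixed $(q,b)$, their product is $2^{-1/2}$ times the $\mathbb P_{q,b}$-density of $v$, because $\det(D-b)$ is the Jacobian of $v\mapsto h-bv$.

By Hölder's inequality again, it remains to show $\mathbb E_{q,b}[e^{C(r+nX_+^3)};\mathcal C]\le Ce^{Cn\epsilon^6}$. First, $\log\mathbb Ee^{Cr}\le Cne^{-1/(Cq)}\le Cn\epsilon^6$. Second, on $\mathcal C$,

$$X=\tfrac1n\sum_i\{\lambda^2f'(x_i)^2-f(x_i)^2/q\}+O(n^{-7}).$$

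The summands are subexponential. By (5), the terms of order 1 and $q$ cancel in their mean, which is therefore $O(q^2)$. Bernstein's inequality gives $\mathbb P_{q,b}(X>C\epsilon^2+t,\ \mathcal C)\le e^{-nt^2/C}$ for $t\le1$. Also $X\le C\epsilon$, because $f'\le\kappa$. Integrating this tail proves the bound. □

**Corollary 3 (Delocalization).** *If $n\epsilon^6\le\log n$, then w.h.p. every stable fixed point $v=\sqrt q\,y$, with $q=q(v)$, satisfies $\|y\|_\infty\le2\log n$. Each of $\frac1{3n}\sum y_i^4$, $q/\epsilon$ and $4\mathcal L(v)/(n\epsilon^2)$ is $1+O(n^{-1/20})$.*

*Proof.* Proposition 1 lets us discard events of superpolynomially small $\mathbb P_{q,b}$-probability. So we may assume $\|\xi\|_\infty\le\log n$ and $\frac1n\sum\xi_i^4=3+O(n^{-1/4})$. By (5), $y_i=\xi_i(1+O(\epsilon\log^2n))$, which gives the claims on $y$.

The upper bound on $q$ follows from $1+\frac q{3n}\sum y_i^4\le2b\le\lambda\mu_1$. For the lower bound, let $\Pi$ project on the top $k=\lceil n^{1/8}\rceil$ eigenvectors. W.h.p. all its diagonal entries are $\frac kn(1+O(n^{-1/20}))$. Hence $\operatorname{tr}\Pi M\ge0$ gives $q(1+O(n^{-1/20}))\ge\epsilon-Cn^{-7/12}$. Finally, at a fixed point $\mathcal L=\sum_i\{v_ih_i/2-I(v_i)\}=\sum_iv_i^4(1+O(v_i^2))/12$. □

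**Proof of Theorem 2(b).** Now Proposition 1 lets us discard events of $\mathbb P_{q,b}$-probability $e^{-C'n\epsilon^6}$ with $C'$ large. At this level, Bernstein's inequality places the average of any function bounded by $C\min\{\sigma(1+\xi^6),1+\xi^2\}$ within $O(\sigma\epsilon^3+\epsilon^6)$ of its mean. Write $\langle\cdot\rangle$ for coordinate averages. Rounding errors in $(q,b)$ are negligible.

*Step 1: the first two moments.* We get $\langle\xi^2\rangle=1+O(\epsilon^3)$, $X=O(\epsilon^2)$ and $r=O(n\epsilon^6)$. Since $b=\langle xf(x)\rangle/q$, Stein's identity and (5) give

$$Y(b)=\langle\lambda^2f'(x)-xf(x)/q\rangle=\lambda^2\kappa(1-\langle\xi^2\rangle)+O(\epsilon^4).$$

By (8) we may assume $Y_*\le C\epsilon^4$. Then $Y(b)\le Y_*+CX^2\le C\epsilon^4$, so $\langle\xi^2\rangle\ge1-C\epsilon^4$.

Put $\chi=b/\lambda$. The spectral measure of $\hat v$ has mean $2\chi$ and variance $\gamma^2=\langle\xi^2\rangle-\chi^2$. With $e=v-\kappa x$, the component of $h$ orthogonal to $v$ is that of $-e/\kappa$. Hence

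$$\gamma^2=(\lambda\kappa)^{-2}\{\langle e^2\rangle/q-\langle ev\rangle^2/q^2\}=\tfrac83q^2+o(\epsilon^2).$$

It follows that $\chi=1+O(\epsilon^2)$, that is, $b=\lambda+O(\epsilon^2)$. By (5), also $b=\lambda^2\kappa-q+O(\epsilon^2)=\lambda+\epsilon-q+O(\epsilon^2)$. Therefore

$$\gamma^2=(\tfrac83+o(1))\epsilon^2,\qquad z_*:=2\chi+\gamma^2=1+\langle\xi^2\rangle-(1-\chi)^2\ge2-C\epsilon^4.$$

*Step 2: the resolvent.* Let $G(s)=\hat v^\top(2+s-W)^{-1}\hat v$ for $\epsilon^4\le s\ll1$. For a unit vector $u$ determined by $v$,

$$G(s)^{-1}=2+s-2\chi-\gamma^2u^\top(2+s-W')^{-1}u.$$

W.h.p. $\mu_1\le2+\epsilon^4/2$. By interlacing, this bound and (2) hold for all compressions $W'$ at once. Under $\mathbb P_{q,b}$ the eigenvectors of $W'$ are Haar. For such spectra, the Hanson–Wright inequality lets us replace the quadratic form by the normalized trace, with error $O(\epsilon^3s^{-1/4}+\epsilon^6/s)=O(\epsilon^2)$. Thus

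$$G(s)^{-1}=s+2-z_*+(1+o(1))\gamma^2\sqrt s+O(\epsilon^4).$$

Positivity at $s=\epsilon^4$ gives $z_*\le2+C\epsilon^4$. For $s\gg\epsilon^4$ we conclude that $1-sG(s)=(1+o(1))\gamma^2/\sqrt s$.

*Step 3: inversion.* Put $\ell_k=(2-\mu_k)/s$ and replace $s$ by $ts$. For each $t>0$,

$$\frac{\sqrt s}{\gamma^2}\sum_kc_k^2\frac{\ell_k}{t+\ell_k}\to t^{-1/2}=\int_0^\infty\frac{d\ell}{\pi\sqrt\ell\,(t+\ell)}.$$

Terms with $\ell_k<0$ contribute $O(\epsilon^2/\sqrt s)\to0$. By uniqueness of the Stieltjes transform, the measures $\sqrt s\,\gamma^{-2}\sum_{\ell_k>0}c_k^2\frac{\ell_k}{1+\ell_k}\delta_{\ell_k}$ converge weakly on $[0,\infty]$ to $d\ell/\{\pi\sqrt\ell(1+\ell)\}$. Integrating $(1+1/\ell)\mathbf 1_{\ell>1}$ gives $2/\pi$, which proves (b). □

When $n\epsilon^6\ge\log n$, part (b) shows that the sum in part (a) is of order $L^{-1/3}$ w.h.p. along every slowly diverging sequence $L$. A diagonal argument gives (a) in this range.

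## B REMOVING A BAND OF MODES

Fix $d_1\le d_2\le\cdots$. A *potential* of dimension $L$ and range $\Gamma$ is a function $V(c,z)$ of $c\in\mathbb R^L\setminus\{0\}$ and $|z|\le\Gamma$ that is positively homogeneous of degree two in $c$. Potentials are smooth unless stated otherwise. A potential is *centered* if its mean over the unit sphere is zero for each $z$; centering subtracts that mean times $|c|^2$.

The symbol $\nabla$ acts on $c$. Let $\|V\|_p$ be the $C^p$ norm of $\nabla V$ in the variables $(c,z/\Gamma)$ at $|c|=1$, using operator norms. A *state* is a pair $(c,z)$ with $|c|=1$ at which

$$H=V-\sum_k(z+d_k)c_k^2\qquad\text{satisfies}\qquad\nabla H=0,\quad\nabla^2H\preceq0.$$

At a state, Euler's identity gives $H=0$ and $\nabla^2H\,c=0$. The top eigenvalue of $\nabla^2H$ is thus zero, so

$$|z+d_1|\le\|V\|_1.\tag{9}$$

**The step.** This is a Lyapunov–Schmidt reduction. Let $K<L$, let $P$ project on the first $K$ coordinates, and suppose

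$$d_{K+1}\ge\Delta\ge2\Gamma,\qquad\|V\|_1\le\rho\Delta,\qquad\rho\le\min(K/L,1/C).\tag{10}$$

Then $H$ is strictly concave in the last $L-K$ coordinates. For $c\in\mathbb R^K\setminus\{0\}$ define

$$\tilde V(c,z)=\max_{w\perp\mathbb R^K}\Big\{V(c+w,z)-\sum_{k>K}(z+d_k)w_k^2\Big\}.$$

The maximizer solves

$$w=\tfrac12(z+d)^{-1}P^\perp\nabla V(c+w,z),\tag{11}$$

and $\nabla\tilde V=P\nabla V\circ\Psi$ with $\Psi(c,z)=(c+w,z)$. At $|c|=1$ we have $|w|\le2\rho$, and differentiating (11) gives

$$\|w\|_{C^1}\le C\rho,\qquad\|w\|_{C^2}\le\frac{C\|V\|_2}\Delta,\qquad\|w\|_{C^3}\le\frac C\Delta\Big(\|V\|_3+\frac{\|V\|_2^2}\Delta\Big).\tag{12}$$

Let $\phi(z)$ be the spherical mean of $\tilde V$, and suppose that a new range $\Gamma^\flat\le\Gamma/2$ satisfies

$$\|\tilde V\|_1\le\Gamma^\flat/C.\tag{13}$$

Then $z\mapsto z-\phi(z)$ is invertible, and

$$V^\flat(c,z-\phi(z))=\tilde V(c,z)-\phi(z)|c|^2$$

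defines a centered potential of dimension $K$ and range $\Gamma^\flat$. We call the step *allowed* if (10) and (13) hold, and set $V^\flat=0$ otherwise. The map $V\mapsto V^\flat$ commutes with $O(K)$ and does not involve $d_1,\dots,d_K$.

Suppose the step is allowed and $|d_1|\le\Gamma^\flat/2$. Then *the states of $V$ and $V^\flat$ correspond bijectively* through $a\mapsto Pa/|Pa|$. Indeed, $H<0$ when $Pa=0$, and the reduced Hessian is the Schur complement of a negative definite block. Applying (9) to $\tilde V$ keeps $z-\phi(z)$ in range.

The next lemma follows Milman's concentration-and-net proof of Dvoretzky's theorem. We need it without loss of derivatives, and along the graph of $w$, which depends on the potential.

**Lemma 2 (Restriction to the graph).** *Let $(V,R)$ be random potentials with $O(L)$-invariant joint law, with $R$ centered. Let $M\ge2$ and $\theta=C\sqrt{K\log M/L}$. Outside an event of probability $M^{-K}$, if (10) holds then for $p\le2$ every derivative of $P\nabla R$ of order at most $p$ in directions of $\mathbb R^K\times\mathbb R$, evaluated at any $\Psi(c,z)$ with $|c|=1$, has norm at most*

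$$\theta\|R\|_p+\|R\|_{p+1}/M.$$

*The same holds, without (10), with $w$ replaced by $0$.*

*Proof. Step 1: one random frame.* Let $O$ be Haar on $SO(L)$. We claim that each derivative in question, evaluated at the images under $O$ of a fixed unit point and fixed unit directions, has subgaussian norm at most $C\|R\|_p/\sqrt L$.

Derivatives in $z$ are again centered potentials. By Euler's identity and polarization, it suffices to treat $\nabla^mR(a)[u,\dots,u]$ for $m\le p+1$ and a uniform orthonormal pair $(a,u)$. Normalize $\|R\|_p=1$. For $m=0$ the claim is concentration on the sphere. For $m=1,3$ the function is odd and Lipschitz in $u$.

For $m=2$, concentration in $u$ reduces the claim to the conditional mean $2R(a)+\operatorname{div}F(a)/(L-1)$, where $F(x)=\nabla R(x)-2R(x)x/|x|^2$. This field is $C$-Lipschitz and orthogonal to $x$. For $|t|\le1/C$, the map $x\mapsto x+tF(x)$ is therefore injective and sends the unit ball into the ball of radius $\sqrt{1+Ct^2}$. Its Jacobian is at least $\exp(t\operatorname{div}F-Ct^2L)$. Comparing volumes gives $\mathbb Ee^{t\operatorname{div}F(a)}\le e^{Ct^2L}$. For larger $|t|$ the same bound holds because $|\operatorname{div}F|\le CL$. This proves the claim.

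*Step 2: the shift.* By invariance we may take $(V,R)=(V_0,R_0)\circ O$ with $V_0,R_0$ fixed. Fix $(c,z)$. By (11), $w$ is a $C\rho$-Lipschitz function of $O$ in Hilbert–Schmidt norm. With $a=(c+w)/|c+w|$, the rotation

$$\Omega=\mathrm{Id}-\frac{(c+a)(c+a)^\top}{1+c^\top a}+2ac^\top$$

sends $c$ to $a$ and is $C$-Lipschitz in $w$. Hence $O\mapsto O\Omega$ is injective. Its differential is an isometry plus a map of norm at most $C\rho$. That map has rank at most $L$, since it factors through $w$. The Jacobian is thus at least $(1-C\rho)^L$, so $O\Omega$ has density at most $e^{C\rho L}\le e^{CK}$ with respect to Haar measure.

Derivatives of $R$ at $a$ in directions $\Omega u$ are derivatives of $R_0\circ O\Omega$ at $c$ in directions $u$. Step 1 applies to them, with tail probabilities multiplied by $e^{CK}$. Replacing $\Omega u$ by $u$ costs $C\rho\|R\|_p$.

*Step 3: nets.* Take a $1/(CM)$-net in $(c,z/\Gamma)$ and $1/10$-nets in the directions. There are at most $M^{CK}$ combinations, so a union bound applies. Passing from the net to a general $(c,z)$ costs $\|R\|_{p+1}/M$. □

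For a potential $G$ that does not depend on $z$, let $G^\circ$ be its centered restriction to $\mathbb R^K$. Put

$$\omega(G)=\sup|\nabla^2G(c+w)[u,u]-\nabla^2G(c)[u,u]|\le C\rho\|G\|_2,$$

where the supremum is over orthonormal $c,u\in\mathbb R^K$ and $w\perp\mathbb R^K$ with $|w|\le2\rho$.

**Lemma 3 (One step).** *Let $V,G$ be centered with $O(L)$-invariant joint law. Outside an event of probability $2M^{-K}$, the following hold whenever the steps they mention are allowed.*

*(i) $\|V^\flat\|_p\le C\|\tilde V\|_p\le C\|V\|_p$ for $p=1,2$, and $\|V^\flat\|_3\le C(\|V\|_3+\|V\|_2^2/\Gamma)$.*

*(ii) Under (10) alone, $\|\tilde V\|_p\le C\theta\|V\|_p+C\|V\|_{p+1}/M$ for $p=1,2$.*

*(iii) $\|V^\flat-G^\flat\|_1\le C(1+\|G\|_2/\Gamma)\{(\theta+\|G\|_2/\Delta)\|V-G\|_1+\|V-G\|_2/M\}$.*

*(iv) If $G$ does not depend on $z$, then $\|V^\flat-G^\circ\|_1\le C\{\theta\|V-G\|_1+\|V-G\|_2/M+\rho\|G\|_1+\omega(G)\}$.*

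*Proof.* Part (i) is the chain rule with (12) and (13). For (ii), apply Lemma 2 with $R=V$. By (12), the terms containing a derivative of $w$ are at most $C\rho\|V\|_p$.

For (iii), put $\zeta=\|V-G\|_1$. Subtracting the two versions of (11) gives

$$|w_V-w_G|\le C\zeta/\Delta,\qquad\|w_V-w_G\|_{C^1}\le C(1+\|G\|_2/\Delta)\zeta/\Delta.$$

Hence $\|\nabla G\circ\Psi_V-\nabla G\circ\Psi_G\|_{C^1}\le C\zeta\|G\|_2/\Delta$. Lemma 2 with $R=V-G$ bounds the remaining term $P\nabla(V-G)\circ\Psi_V$. So $\|\tilde V-\tilde G\|_1$ is at most a constant times the expression in braces. The two changes of $z$ differ by at most $C\|\tilde V-\tilde G\|_1$, and composing with them costs the prefactor.

For (iv), use the same bound on $P\nabla(V-G)\circ\Psi_V$, together with

$$\|P\nabla G\circ\Psi_V-P\nabla G\|_{C^1}\le C\rho\|G\|_1+C\omega(G).$$

Here Euler's identity handles the direction $c$. The change of $z$ does not affect $G$. □

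## C CONSTRUCTION OF THE LIMIT

**Scales.** Fix an integer $T\ge1$ and a large $k_0$. Put $k_{j+1}=\lceil k_j^{1.01}\rceil$ and $K_j=Tk_j$. A finite chain may instead end at any dimension $K_J=Tk_J$ with $k_{J-1}^{1.01}\le k_J\le k_{J-1}^{1.03}$. Every large dimension ends such a chain.

Level $j$ has dimension $K_j$ and range $\Gamma_j=k_j^{0.6}$. The step into level $j$ uses $\Delta=k_j^{0.65}$ and $\rho=k_j^{-0.12}$. Assume

$$|d_1|\le k_0^{1/2},\qquad d_{K_j+1}\ge k_j^{0.65}\quad\text{at every level below the last}.\tag{14}$$

Then the step from level $j+1$ is allowed whenever $\|V\|_1\le k_{j+1}^{0.51}$. If all steps are allowed, each top-level state has direction within $Ck_0^{-0.12}$ of the corresponding state at level 0.

Let $g$ be a random quartic form with rotation-invariant law. Let $Q_j$ be the centered restriction of $g(c)/|c|^2$ to $\mathbb R^{K_j}$, and let $Q_j^m$ be the result of reducing $Q_m$ to level $j$.

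**Proposition 2 (Deep modes have little effect).** *Let $k_0$ be large in terms of $C_0$. Outside an event of probability $1/k_0$, suppose*

$$\|Q_j\|_3\le C_0k_j^{1/2}\quad\text{at every level}.\tag{15}$$

*Then all steps are allowed, and $\|Q_j^{m+1}-Q_j^m\|_1\le k_j^{1/2}k_m^{-0.002}$ for $j\le m$.*

*Further, let $V$ be a centered potential at level $m$, jointly invariant with $g$. Outside a further event of probability $k_m^{-2}$, if*

$$\|V-Q_m\|_1\le k_m^{0.496},\qquad\|V\|_2\le k_m^{C_0},\tag{16}$$

*then all steps for $V$ are allowed, and its reductions satisfy $\|V_j-Q_j^m\|_1\le k_j^{1/2}k_m^{-0.002}$.*

*Proof.* We use induction on $m$. The earlier differences sum to at most $k_j^{1/2}$, so $\|Q_j^m\|_1\le(C_0+1)k_j^{1/2}$. Note that $m\le C\log\log k_m$. By Lemma 3(i), $\|Q_j^m\|_3$ and $\|V_j\|_2$ are at most $k_m^C$. Let $M$ be a much larger power of $k_m$.

Lemma 3(ii) gives $\|Q_j^m\|_2\le\Lambda k_j^{1/2}$ with $\Lambda=(C\log k_m)^{m+1}$. For $G=Q_{j+1}^m$ we therefore have

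$$\|G\|_2/\Gamma\le\Lambda,\qquad\theta+\|G\|_2/\Delta\le2\Lambda(k_j/k_{j+1})^{1/2}.$$

By Lemma 3(iii), the ratios $e_j=\|V_j-Q_j^m\|_1/k_j^{1/2}$ satisfy $e_j\le\Lambda^3(e_{j+1}+1/k_m)$, and the step is allowed as long as $e_{j+1}\le1$. Now $e_m\le k_m^{-0.004}$ and $\Lambda^{3m}\le\exp\{C(\log\log k_m)^3\}$. So $e_j\le k_m^{-0.002}$ for all $j$. The exceptional probability is at most $Cm/M\le k_m^{-2}$.

To continue the induction, take $V=Q_m^{m+1}$. Lemma 3(iv), with both potentials equal to $Q_{m+1}$, gives $\|V-Q_m\|_1\le CC_0\rho k_{m+1}^{1/2}\le k_m^{0.4}$. With Lemma 3(i), this verifies (16). □

**Proof of Theorem 1(a).** Take $T=1$, $d_k=-\mathfrak a_k/2$ and $g=\sqrt{2/3}\,\tau\sum g_{ijkl}c_ic_jc_kc_l$. Conditions (14) and (15) hold with probability tending to one as $k_0\to\infty$. For (14), Markov's inequality and the counting bound give $\mathbb P(d_{K_j+1}<k_j^{0.65})\le Ck_j^{-0.025}$. For (15), use a net and polarization. By (9), the states in dimension $K$ are then exactly the points of $\mathcal S_{\tau,K}$.

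On the good event of Proposition 2, the reductions to level 0 converge in $\|\cdot\|_1$, in probability as $K\to\infty$, to a potential $Q^\infty$ with $C^1$ gradient. The limit does not involve $d_1,\dots,d_{K_0}$. Given the other $d_k$, its law is $O(K_0)$-invariant, if we set it to zero where $\lim_mQ_0^m$ does not exist.

*Nondegeneracy.* Fix $Q^\infty$. For almost every symmetric matrix $\Sigma$, zero is a regular value of $(c,z)\mapsto\nabla Q^\infty-2(z+\Sigma)c$. To see this, work where $c_i\ne0$ and fix the entries of $\Sigma$ outside row and column $i$. The equation then expresses row $i$ as a $C^1$ function of $(c,z)$. Both spaces have dimension $K_0$, so Sard's theorem applies.

By invariance, the same holds almost surely for $\Sigma=\operatorname{diag}(d_1,\dots,d_{K_0})$, for almost every choice of these entries. The Airy$_1$ process is quasi-Gibbs (Osada & Tanemura, 2014, Theorem 5.6). In particular, given the points outside a large bounded interval and the number inside, the points inside have a joint density. So the exceptional choices have probability zero.

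*Convergence.* Thus $Q^\infty$ has finitely many states, each with Hessian negative definite on $c^\perp$. By (9) they lie well inside the range of $z$. By compactness and the implicit function theorem, every potential close enough to $Q^\infty$ in $\|\cdot\|_1$ has exactly one state near each of them and no others.

Hence, for large $K$ and $K'$, the sets $\mathcal S_{\tau,K}$ and $\mathcal S_{\tau,K'}$ are within $Ck_0^{-0.12}$, except with a probability that vanishes as $k_0\to\infty$. The sequence is Cauchy in probability. Its limit points are distinct, because their level-0 directions are.

The case $\tau=0$ is immediate. The claim about supports follows from Theorems 1(b) and 2(a), whose proofs do not use it. □

## D PROOFS OF THEOREMS 1(b) AND 2(a)

By Appendix A we may assume $n\epsilon^6\le\log n$. Take $T=1$ for Theorem 1(b) and $T=\lceil n\epsilon^6\rceil$ for Theorem 2(a). Put

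$$N=n/T,\qquad\tau_n=\epsilon N^{1/6}\in[n^{-1/3},C],\qquad d_k=\lambda N^{2/3}(2-\mu_k),\qquad y(c)=\sqrt n\,Uc.$$

End the chain at $K_J=n$, and let $m$ be the last level with $k_m\le n^{1/10}$. Then $k_m\ge n^{1/11}$ and $J-m\le C$. As in Appendix C, (14) holds with probability close to one for large $k_0$. We condition on eigenvalues that satisfy it.

**Step 1: fixed points as states.** Let $B=e^{\sqrt{\log n}}$. Choose a smooth odd $\varphi$ that is the identity on $[-B,B]$ and constant beyond $\pm2B$. Choose a smooth $\psi:\mathbb R\to[1,5]$ that is the identity on $[2,4]$. Both have bounded derivatives. Write $2I(\sqrt q\,x)/q=x^2+qx^4/6+q^2\iota(q,x)$. For $|c|=1$ and $t$ near $\epsilon$, set $S(c)=\frac1n\sum_i\varphi(y_i)^4$ and

$$E(c,t)=\max_{q\in[\epsilon/2,\,2\epsilon]}\Big\{\epsilon-\frac q6\psi(S)-\frac{q^2}n\sum_i\iota(q,\varphi(y_i))-\frac{t^2}{2q}\Big\}.\tag{17}$$

Extend $S$ and $E$ with degree zero in $c$. An average $\frac1n\sum_iF(y_i(c))$ has gradient at most $\|F'\|_\infty$ and Hessian at most $\|F''\|_\infty$. The objective in (17) is strictly concave in $q$, with an interior maximizer near $t\sqrt{3/\psi(S)}$. Consequently

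$$E=\epsilon-t\sqrt{\psi(S)/3}+\epsilon^2E_1(c,t/\epsilon),\qquad\|E_1\|_{C^2}\le n^{o(1)},\quad\|E_1\|_{C^3}\le n^C.$$

Let $\bar E(t)$ be the spherical mean of $E$, and define

$$z=-N^{2/3}\bar E(t),\qquad V_J=N^{2/3}|c|^2(E-\bar E).$$

For $j\ge m$ we use the ranges $\Gamma_j=\min\{k_j^{0.6},\,2^{j-J}\tau_nN^{1/2}n^{-0.001}\}$. At $j=m$ this is the range of Appendix C. The top range covers $|t/\epsilon-1|\le n^{-0.002}$ and lies within $|t/\epsilon-1|\le2n^{-0.001}$.

Call $c$ *regular* if $\|y\|_\infty<B$ and $2<S<4$. Near a regular $c$, the objective in (17) minus $\sum_k\lambda(2-\mu_k)c_k^2$ equals

$$\frac2{nq}\{\mathcal L(\sqrt q\,y)-nt^2/4\}.$$

At a zero of this expression, the positive prefactor affects neither criticality nor the sign of the Hessian. So regular states of $V_J$ give stable fixed points. By Corollary 3, w.h.p. every stable fixed point arises in this way. Step 4 shows that all states are regular.

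**Step 2: from level $J$ to level $m$.** Let $G_j$ be the centered restriction of $-\tau_nN^{1/2}|c|^2\sqrt{\psi(S)/3}$ to $\mathbb R^{K_j}$. Use $M=n^C$ with $C$ large. Lemma 2 with $w=0$ gives, w.h.p.,

$$\|G_j\|_1\le\tau_nk_j^{1/2}n^{o(1)},\qquad\|S-3\|_{C^2}\le n^{o(1)}\sqrt{K_j/n}\ \text{ on the unit sphere of }\mathbb R^{K_j}.\tag{18}$$

We claim that for $K=K_j$ and $L=K_{j+1}$, w.h.p.

$$\omega(G_{j+1})\le\tau_nN^{1/2}n^{o(1)}\big(\rho\sqrt{L/n}+K/n\big).\tag{19}$$

By (18) and the chain rule, it suffices to bound the corresponding increment of $\nabla^2S$. With $F=\varphi^4$ and orthonormal $a,u$,

$$\nabla^2S(a)[u,u]=\tfrac1n\sum_i\{F''(y_i(a))\,y_i(u)^2-y_i(a)F'(y_i(a))\}.$$

The Euclidean norm of $(|y_i(u)|-B/2)_+$ is 1-Lipschitz in $y(u)$ and has median zero. Concentration and a net give

$$\sum_i(|y_i(u)|-B/2)_+^2\le CK\log n\qquad\text{for all unit }u\in\mathbb R^K.\tag{20}$$

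So replacing $y_i(u)^2$ by $\min\{y_i(u)^2,B^2\}$ costs $n^{o(1)}K/n$. Call the clipped sum $\Xi(a,u)$. Its mean is the same for all orthonormal pairs. Differentiating in $U$ shows that $\Xi(a,u)-\Xi(c,u)$ is $B^C|a-c|$-Lipschitz in Hilbert–Schmidt norm. Haar concentration and a net of $n^{CL}$ triples bound it uniformly by $n^{o(1)}\rho\sqrt{L/n}$. This proves (19).

We now show by downward induction that

$$\|V_j-G_j\|_1\le\tau_nk_j^{1/2}n^{-0.001+o(1)},\qquad\|V_j\|_2\le n^C\qquad(m\le j\le J).\tag{21}$$

Step 1 gives the case $j=J$. For $j<J$, (18) and (21) at level $j+1$ give (10). Lemma 3(ii) gives (13), because $k_j^{1/2}\le N^{1/2}n^{-0.004}$. Lemma 3(i), (iv) and (19) then give (21) at level $j$, since

$$\rho k_{j+1}^{1/2}+k_j/N^{1/2}\le2k_j^{1/2}n^{-0.004}.$$

**Step 3: from level $m$ to level 0.** Use the quartic form

$$g_n(c)=-\frac{\tau_nN^{1/2}}6\Big(\frac1n\sum_iy_i(c)^4-3|c|^4\Big)$$

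on $\mathbb R^K$, where $K=K_m$. W.h.p. $|y_i(c)|\le\sqrt{2K}$ for all $i$ and all unit $c\in\mathbb R^K$. By (20), at most $K$ coordinates exceed $B$. Removing $\varphi$ therefore changes $S$ by at most $K^3n^{-1+o(1)}$ in $C^2$. By (18), replacing $\sqrt{S/3}$ by $1+(S-3)/6$ costs $Kn^{-1+o(1)}$. With (21), this verifies (16) for $V_m$.

For fixed unit $c$, $y(c)$ is a normalized Gaussian vector. Hence

$$\mathbb P\Big(\big|\tfrac1n\textstyle\sum_iy_i^4-3\big|>C\sqrt{x/n}\Big)\le Ce^{-x}\qquad(1\le x\le n^{1/3}).$$

A net gives (15) for $j\le m$, outside probability $C\sum_je^{-K_j}$. Proposition 2 now applies.

**Step 4: all states are regular.** A top-level state lies within $n^{-0.1}$ of the unit sphere of $\mathbb R^{K_{J-1}}$, and $S$ is $n^{o(1)}$-Lipschitz. So (18) gives $S=3+o(1)$.

To bound the coordinate $y_i$, put $R_J=|c|\,y_i(c)$. Define $R_j$ by composing $R_{j+1}$ with $\Psi$ and the change of $z$. Every $V_j$ is even, so every $R_j$ is odd and hence centered. By (12), $\|R_j\|_1\le n^C$. Lemma 2 with $p=0$ and $M$ a large power of $n$ gives

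$$\|R_j\|_0\le C\sqrt{K_j\log n/K_{j+1}}\,\|R_{j+1}\|_0+1/n.$$

Since $\|R_J\|_0\le2\sqrt n$ and $J=O(\log\log n)$, we get $\|R_0\|_0\le\sqrt{K_0}(C\log n)^J=o(B)$. By a union bound this holds for all $i$, and it bounds $\|y\|_\infty$ at every state.

Thus $\mathcal S_n$ is in bijection with the states of $V_0$, and each of its points is within $Ck_0^{-0.12}$ of its partner. This holds outside an event whose limiting probability vanishes as $k_0\to\infty$.

**Proof of Theorem 1(b).** Let $T=1$. On the unit sphere, $\frac1n\sum y_i^4-3=\frac1n\sum\mathrm{He}_4(y_i)$, where $\mathrm{He}_4$ is the fourth Hermite polynomial. Realize a fixed number of columns of $U$ by orthonormalizing Gaussian vectors. This changes the average by $O_P(1/n)$, because $\mathbb E\,\mathrm{He}_4(\sigma Z)=3(\sigma^2-1)^2$.

By the central limit theorem, $g_n$ converges on each fixed $\mathbb R^K$ to the Gaussian quartic form with covariance $\frac{24}{36}\tau^2\langle c,c'\rangle^4$. Independently, $d_k\to-\mathfrak a_k/2$. These are the data of Appendix C. Couple so that both convergences hold almost surely.

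For fixed $i$, the potential $Q_0^i$ is a continuous function of finitely many of these data on the good event. By Proposition 2, $V_0$ is within $Ck_0^{1/2}k_i^{-0.002}$ of the $Q_0^i$ built from $g_n$. Let $n\to\infty$ and then $i\to\infty$. We get $\|V_0-Q^\infty\|_1\to0$ in probability on the good events. By nondegeneracy, the states at level 0 converge. Letting $k_0\to\infty$ finishes the proof. □

**Proof of Theorem 2(a).** The upper bound follows from Step 4, since $K_0\asymp k_0n\epsilon^6$.

For the lower bound, note that $\tau_n\ge1/C$, and choose $k_0$ large with $K_0\ge Ln\epsilon^6$. Let $P^\perp$ project on coordinates $K_0+1,\dots,K_1$. Fix a unit $c\in\mathbb R^{K_0}$ and condition on $y(c)$. The component of $n^{-1/2}U^\top(y_i^3)_i$ orthogonal to $c$ is uniform on a sphere of squared radius $\langle y^6\rangle-\langle y^4\rangle^2$. This is at least 1 outside probability $e^{-n^{1/4}}$. Hence

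$$|P^\perp\nabla Q_1(c)|\ge k_1^{1/2}/C$$

outside probability $Ce^{-K_1/C}$. By (15), a net of $C^{K_0}$ points makes this uniform in $c$.

Proposition 2 gives $\|V_1-Q_1\|_1\le Ck_1^{0.498}$. So, by (11), every state at level 1 satisfies $(\Gamma_1+d_{K_1})|w|\ge k_1^{1/2}/C$. For fixed $k_0$, $d_{K_1}$ is bounded in probability. Finally, the corresponding point of $\mathcal S_n$ has norm at least $|w|/2$ beyond coordinate $K_0$. □
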